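# Asymptotically Bayes-Optimal Reconstruction of Correlated Video from Coded Aperture Keyed Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limiting accuracy of coded aperture keyed exposure (CAKE) imaging and shows that it can be reached in nearly linear time. We treat random binary masks, a uniform grid of point detectors, Gaussian read noise, and a scene with a dark surround. The video may come from any known stationary source that is a function of independent noise and has a bounded power spectrum. Edges, occlusions, and unknown optical flow are thus allowed. As the masks grow, and then the field grows relative to the masks, we obtain exact formulas for the mutual information and, at all but countably many noise levels, for the minimum mean squared error. A decoder that alternates least squares with sliding-window denoising comes within any fixed tolerance of this error in $O(N\log^2N)$ operations for $N$ voxels. The error vanishes with the noise whenever the source has information dimension below one per detector. For a brightness-constancy model with Gaussian contrasts, no linear sensor has a better threshold.

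## I. Introduction

Compressed sensing offers a way to record high-resolution video with a small, slow focal plane array. Harmany, Marcia, and Willett [1] proposed a coded aperture whose pattern changes several times within one exposure. They proved that this CAKE system has the restricted isometry property for $s$-sparse videos with order $s^2\log N$ detectors. Chaos estimates for random convolutions later reduced bounds of this kind to $s\log^2s\log^2N$ [2].

Such guarantees concern sparsity in the pixel basis. The reconstructions in [1] draw on other structure: piecewise constant regions, correlated frames, and optical flow. For videos with this structure, a designer needs to know how small the error can be, how few detectors suffice, and whether a fast algorithm reaches these limits. We answer the three questions asymptotically, in a Bayesian model.

### A. Problem Formulation

One exposure covers $B$ frames, and there is one detector per $d_1\times d_2$ block of pixels. A *cell* is such a block together with all $B$ frames. The video is then a field $X_p\in\mathbb R^K$, $p\in\mathbb Z^2$, with $K=d_1d_2B$.

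**Definition 1 (Video Source).** A *video source* is a square-integrable field $X_p=\chi((\xi_{p+q})_{q\in\mathbb Z^2})$ with bounded spectral density, where $\chi$ is measurable and the $\xi_q$ are i.i.d.

We may take the $\xi_q$ standard Gaussian. The law of $X$ is known, so we also take $\mathbb EX_p=0$.

The masks cover $w\times w$ cells. A field stop admits the cells in $P=[Lw]^2$, where $L\ge1$ is an integer and $[n]=\{1,\dots,n\}$. Convolving each frame with its mask, summing over the exposure, and subsampling gives

$$y_q=\sum_{p\in P}h(q-p)^\top X_p+\sigma W_q,\qquad\text{that is,}\qquad y=AX+\sigma W. \tag{1}$$

The entries of $h(a)\in\mathbb R^K$, $a\in[w]^2$, are independent and uniform on $\{\pm1/w\}$, and $h$ vanishes elsewhere. Throughout, $W,W',\dots$ are independent standard white Gaussian noises, and $\tau=\sigma^{-2}$. There are $N=K|P|$ unknowns and

$$m=(Lw+w-1)^2\le(1+1/L)^2|P|$$

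detectors. This is the model of [1] with linear convolution in place of circular convolution.

The MSE of an estimate $\widehat X$ is $|P|^{-1}\mathbb E\sum_{p\in P}|\widehat X_p-X_p|^2$, where the expectation includes the masks. The MMSE is its minimum over all estimators.

### B. Contributions

We give exact formulas for the mutual information and, at all but countably many noise levels, the MMSE of (1), in the limit $w\to\infty$ and then $L\to\infty$. We show that a fast decoder attains this MMSE to any fixed accuracy. Reconstruction thereby reduces to a bounded number of denoising steps, even when the posterior of the source has phase transitions. We also show that information dimension below one per cell suffices for vanishing error at vanishing noise. This threshold is sharp for a class of videos with unknown optical flow.

### C. Organization of the Paper

Section II reviews background material. Section III states the main results, Section IV describes the decoder, and Section V discusses implementation. The main proofs are in the Appendix.

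## II. Background

### A. Spatial Coupling and Message Passing

Wu and Verdú [3] identified information dimension as the limit of compressed sensing for i.i.d. sources. Krzakala et al. [4] proposed, and Donoho, Javanmard, and Montanari [5] proved, that message passing attains it with *spatially coupled* Gaussian matrices. These matrices are banded, and decoding spreads inward from a boundary [6].

The matrix in (1) is banded as well, and the dark surround supplies a boundary. Its rows, however, are shifts of a single random vector.

### B. Denoising in Colored Noise

A *spectrum* is a bounded measurable function $\Gamma$ from $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ to positive semidefinite $K\times K$ matrices, with $\Gamma(-\omega)=\overline{\Gamma(\omega)}$. We identify it with its filter and write $\langle\Gamma\rangle=\int\operatorname{tr}\Gamma\,d\omega$. Scalars denote multiples of the identity, and $\preceq$ is the semidefinite order, almost everywhere.

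For a random vector $S$, let $\mathsf I(S)$ be the mutual information between $S$ and $S+W$. The I-MMSE relation [7] says that $\frac{d}{ds}\mathsf I(S',\sqrt sS)$ is half the least mean squared error in estimating $S$ from the corresponding observation.

It is convenient to *smooth* the source, replacing $X$ by $X+\sqrt\kappa W'$ with $0<\kappa\le1$. The result is again a video source. Let $\beta$ bound the spectra of all these sources.

For the smoothed source, consider the observation $b=\Gamma X+Z$, where $Z$ is independent stationary Gaussian noise with spectrum $\Gamma$. Let $M(\Gamma)$ be the spectrum of $\mathbb E[X\mid b]-X$, and put

$$f(\Gamma)=M(\Gamma)^{-1}-\Gamma .$$

**Lemma 1 (Denoising).** For the smoothed source:

(a) $\beta^{-1}\preceq f\preceq\kappa^{-1}$, $f$ is nondecreasing, and $M$ is nonincreasing. If $\Gamma_n\uparrow\Gamma$, then $f(\Gamma_n)\to f(\Gamma)$ almost everywhere.

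(b) Let $a=M(\Gamma)^{-1}\mathbb E[X\mid b]-b$. Then $a-f(\Gamma)X$ is centered, is uncorrelated with $Z$, and has spectrum $f(\Gamma)$.

(c) For a bounded filter $G$, the limit $\mathcal I(\Gamma)=\lim n^{-2}\mathsf I((GX)_{[n]^2})$ exists and depends only on $\Gamma=G^*G$. For every spectrum $\Delta$,

$$\mathcal I(\Gamma+\Delta)-\mathcal I(\Gamma)=\tfrac12\int_0^1\langle\Delta\,M(\Gamma+s\Delta)\rangle\,ds. \tag{2}$$

The proof is in Appendix A.

### C. Information Dimension

We use the upper information dimension of large blocks of the unsmoothed source, per cell (cf. [3], [8]):

$$\dim X=\inf_{r\ge1}\ \limsup_{\gamma\to\infty}\ \frac{\mathsf I(\sqrt\gamma\,X_{[r]^2})}{\tfrac12r^2\log\gamma}.$$

## III. Limits of Coded Aperture Keyed Exposure Sensing

Let $g$ be a circular complex Gaussian vector with $\mathbb Egg^*=I_K$. For $\tau,\nu\ge0$ and spectra $\Gamma$ and $\Lambda\succeq\beta^{-1}$, define

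$$\ell(\Lambda)=\big[\mathbb E(\Lambda+\nu+\tau gg^*)^{-1}\big]^{-1}-\Lambda,\qquad \psi(\Lambda)=\tfrac12\mathbb E\langle\log(\Lambda+\nu+\tau gg^*)\rangle,$$

$$\mathcal F(\Gamma,\Lambda)=\mathcal I(\Gamma)+\psi(\Lambda)-\tfrac12\langle\log(\Lambda+\Gamma)\rangle .$$

The parameter $\nu$ represents an auxiliary observation $\sqrt\nu X+W''$, which is used only in the analysis. A *fixed point* is a pair with $\Gamma=\ell(\Lambda)$ and $\Lambda=f(\Gamma)$. Let $\Phi_\kappa(\tau,\nu)$ be the infimum of $\mathcal F$ over fixed points.

**Theorem 1 (Bayes-Optimal CAKE Reconstruction).** For every video source, $\Phi=\lim_{\kappa\downarrow0}\Phi_\kappa$ exists and is concave in each variable. In model (1) the following hold.

(a) For all $\tau>0$ and $L\ge1$,

$$\Phi(\tau,0)\le\liminf_{w\to\infty}\frac{I(X;y\mid h)}{|P|}\le\limsup_{w\to\infty}\frac{I(X;y\mid h)}{|P|}\le(1+1/L)^2\,\Phi(\tau,0).$$

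(b) Suppose $\Phi(\cdot,0)$ is differentiable at $\tau>0$, which excludes at most countably many values. Put $\mathcal E=2\partial_\nu^+\Phi(\tau,0)$. Then

$$\liminf_{L\to\infty}\liminf_{w\to\infty}\mathrm{MMSE}\ge\mathcal E .$$

For every $L$ and $\epsilon>0$, a decoder using $O(N\log^2N)$ operations has $\limsup_{w\to\infty}\mathrm{MSE}\le\mathcal E+\epsilon$.

**Theorem 2 (One Detector per Degree of Freedom).** Let $X$ be a video source with $\dim X<1$, and let $\epsilon>0$. There is $\sigma_0>0$ such that, for all $0\le\sigma\le\sigma_0$ and all $L$, a decoder using $O(N\log^2N)$ operations has $\limsup_{w\to\infty}\mathrm{MSE}\le\epsilon$.

The constants in the operation counts depend on the source, $L$, $\sigma$, and $\epsilon$.

To apply this to optical flow, consider a random collection of disjoint sets of voxels, called *tracks*. We assume that they have uniformly bounded diameter and that the collection is a shift-equivariant function of an i.i.d. field. A track is the path of a surface patch through the exposure. It may deform, appear, or be occluded. Give each track an independent standard Gaussian contrast, and set all other voxels to the background value zero. Let

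$$\rho=\inf_r\ r^{-2}\,\mathbb E\,\#\{\text{tracks meeting }[r]^2\}.$$

**Corollary (Brightness Constancy).** If $\rho<1$, the conclusion of Theorem 2 holds, although the decoder is not told the tracks. Conversely, any $m$ linear measurements chosen independently of the scene give $\mathrm{MMSE}\ge\rho-m/|P|$, even without noise.

*Proof.* Attach an independent Gaussian to every voxel, and let each track use that of its first voxel. Covariances have finite range, so $X$ is a video source. The tracks form finitely many patterns in $[r]^2$. Given the pattern, the block is Gaussian with rank equal to the number of tracks it meets. Hence $\dim X\le\rho$.

Given the tracks, the covariance of $X_P$ has one eigenvalue of size at least one for each track meeting $P$. Conditioning on $m$ measurements subtracts a matrix of rank at most $m$. The remaining trace has mean at least $\rho|P|-m$. ∎

For large $L$, the threshold is therefore one detector per track, and the unknown shapes and motion do not change it.

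Bayes optimality through spatial coupling is known for i.i.d. sources and Gaussian matrices [9]. Takeuchi [10] analyzed coupling for orthogonally invariant blocks. Javanmard and Montanari [11] found numerical evidence for it with Gabor measurements, noting that dependent entries put a proof out of reach. Daniels et al. [12] related convolutions to coupled matrices when the numbers of input and output channels diverge. Here there are $K$ inputs and a single output.

Message passing with general denoisers [13] has been analyzed for Gaussian and invariant matrices [14], [15], and separable iterations have been analyzed for certain structured matrices [16], [17]. We know of no published result that gives efficient Bayes-optimal recovery of correlated sources from a subsampled convolution.

Correlation creates a specific difficulty. A convolution does not mix the frequencies $\omega$, so spare measurements in one band cannot simply be moved to another. Theorem 2 overcomes this with the universal sampling sets of Matei and Meyer [18].

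## IV. Video Reconstruction

### A. Fast Decoders

A *symbol* is a bounded measurable $K\times K$ matrix function $a(x,\omega)$ on $[0,L]^2\times\mathbb T^2$ with $a(x,-\omega)=\overline{a(x,\omega)}$. It is *simple* if it is a step function of $x$ and a trigonometric polynomial in $\omega$.

Partition $P$ into rectangular tiles with sides of order $\sqrt w$. Let $\operatorname{Op}(a)$ be block diagonal over the tiles. On each tile it is the Toeplitz matrix of $a(x,\cdot)$, averaged over the positions $wx$ in that tile.

A *fast decoder* is a finite list of steps, independent of $w$, of three kinds:

1. sums of terms $\operatorname{Op}(a)v$, with $a$ simple and $v$ an earlier output or fresh white noise;
2. a Lipschitz sliding-window map, which may differ between finitely many strips;
3. a solve $v\mapsto(\operatorname{Op}(\Lambda)+\tau A^\top A)^{-1}(v+\tau A^\top y)$, with $\Lambda\succ0$ simple.

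The decoder may first add $\sqrt\kappa AW'$ to $y$, which smooths the source. It may also add white noise, which lowers $\tau$.

The maps in step 2 can be taken piecewise linear, so steps 1 and 2 cost $O(N)$. Hoeffding's inequality on a frequency net gives $\|A\|^2=O(\log w)$ with probability tending to one. On that event, $\lceil\log w\rceil$ conjugate gradient iterations perform step 3 with vanishing relative error, at cost $O(N\log^2N)$ by FFT. Off the event we output zero. The exact steps are Lipschitz uniformly in $w$ and $h$, so neither change affects the limiting MSE.

### B. Reconstruction by Repeated Denoising

Divide $[0,L]^2$ into the strips $(j-1)L/J<x_1\le jL/J$, $j\in[J]$. A *strip symbol* is one that does not depend on $x$ within a strip. Starting from $b^0=0$ and $\Gamma^0=0$, the decoder approximates the iteration

$$\begin{aligned}a^t&=\text{the map of Lemma 1(b) for }\Gamma^t\text{, applied to }b^t,\qquad\Lambda^t=f(\Gamma^t),\\ \bar X^t&=(\operatorname{Op}(\Lambda^t)+\tau A^\top A)^{-1}(a^t+\tau A^\top y),\\ b^{t+1}&=\operatorname{Op}(H_1^t)\big(\operatorname{Op}(S^t)\bar X^t-a^t\big)+\operatorname{Op}(H_2^t)W^t .\end{aligned} \tag{3}$$

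Here $\Gamma^t$ is a strip symbol. All the symbols are deterministic, and are specified in Appendices C and D. The iteration is a form of orthogonal or vector approximate message passing [19], [20], with precisions that depend on position and frequency.

**Proposition 1 (Threshold Saturation).** Consider the smoothed source with $\tau>0$, $\nu\ge0$, any $L$, and the auxiliary observation available. Given a fixed point $(\Gamma_*,\Lambda_*)$ and $\delta>0$, there is a fixed point $(\Gamma,\Lambda)\preceq(\Gamma_*,\Lambda_*)$ such that:

- $\mathcal F(\Gamma,\Lambda)\le\mathcal F(\Gamma_*,\Lambda_*)+\delta$;
- some fast decoder has $\limsup_w\mathrm{MSE}\le2\partial_\nu\psi(\Lambda)+\delta$;
- some estimate $\widehat Y$ has $\limsup_w|P|^{-1}\mathbb E|\widehat Y-AX|^2\le2(1+1/L)^2\partial_\tau\psi(\Lambda)+\delta$.

Without a boundary, the recursion $\Gamma\mapsto\ell(f(\Gamma))$ started at zero stops at the least fixed point. Proposition 1 says that the boundary carries the decoder to a fixed point of nearly minimal potential.

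## V. Practical Implementation Considerations

**Nonnegative masks:** Suppose the entries are shifted to $\{0,2/w\}$. After the known mean is removed, the data are $y+A_1X$, where $A_1$ is convolution with the constant mask. Let $\Pi$ average over detector tiles of side about $\sqrt w$. Then $(I-\Pi)A_1X$ has mean square $O(w^{-1/2})$ per detector. Since $\mathbb EAA^\top\preceq K$, the field $\Pi y$ has mean square $O(w^{-1})$. Local mean subtraction thus recovers $y$ asymptotically, and the achievability results persist with this normalization.

**Sensor model:** As in [1], the detectors subsample pointwise. We do not treat photon noise or circular convolution.

**Nature of the guarantee:** The results concern mean squared error under a known source law. We give no rates in $w$, and no bounds on the number of iterations or the size of the denoising windows.

## VI. Conclusions

For a broad class of correlated videos, random binary CAKE sensing with a dark surround has no asymptotic gap between fast and optimal reconstruction, outside a countable set of noise levels. In the brightness-constancy model it also uses asymptotically the fewest detectors possible. Quantitative rates and unknown source laws remain open.

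## Appendix

The source is smoothed unless we say otherwise. We write $|\cdot|$ for Euclidean and Frobenius norms. "Bounded" means uniformly in $w$ and $h$. Constants $c,C$ may depend on all the fixed parameters.

### A. Denoising and the Potential

*Proof of Lemma 1.* The observation $GX+W$ is equivalent to $b=G^*(GX+W)$. Indeed, its component in the range of $G(\omega)$ is an $L^2$ limit of filterings of $b$, and the rest is independent noise. The error $e=\mathbb E[X\mid b]-X$ is orthogonal to every function of $b$. Hence every stationary estimate has error spectrum at least $M(\Gamma)$, and $M(\Gamma)\preceq\beta$.

(a) Correcting $\mathbb E[X\mid b]$ linearly with a further observation $\Delta^{1/2}X+W'$ gives $M(\Gamma+\Delta)\preceq(M(\Gamma)^{-1}+\Delta)^{-1}$. This proves both monotonicity claims and the bound $f\succeq\beta^{-1}$. Revealing the unsmoothed source leaves a Gaussian problem, so $M(\Gamma)\succeq(\kappa^{-1}+\Gamma)^{-1}$.

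If $\Gamma_n\uparrow\Gamma$, then $\Gamma_nX+\Gamma_n^{1/2}W\to\Gamma X+\Gamma^{1/2}W$ in $L^2$. Applying a nearly optimal finite-window Lipschitz estimator gives $\limsup\langle M(\Gamma_n)\rangle\le\langle M(\Gamma)\rangle$. Monotonicity completes the proof.

(b) We have $a-f(\Gamma)X=M^{-1}e-Z$. Since $Z=b-\Gamma X$, orthogonality shows that the cross-spectrum of $e$ and $Z$ is $M\Gamma$. The claims follow.

(c) Apply the I-MMSE relation to $(GX,\sqrt sG'X)_{[n]^2}$, where $G'^*G'=\Delta$. By martingale convergence, the error at a site tends to its infinite-volume value as the distance to the boundary grows. The normalized increment therefore tends to the right side of (2). The case $G=0$ gives existence of the limit and its dependence on $G'^*G'$ alone. ∎

We will use the following standard facts:

- $\mathsf I(S,S')\le\mathsf I(S)+\mathsf I(S')$ and $\mathsf I(S)\le\frac12\mathbb E|S|^2$;
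- $\mathsf I(TS)$ is nondecreasing in $T^\top T$;
- if $S'$ is independent of $S$, then $0\le\mathsf I(S+S')-\mathsf I(S)\le\frac12\mathbb E|S'|^2$.

For arbitrary $S'$, comparison with $(\sqrt{1+\epsilon}\,S,\sqrt{1+1/\epsilon}\,S')$ gives

$$\mathsf I(S+S')\le\mathsf I(S)+\tfrac\epsilon2\mathbb E|S|^2+\tfrac12(1+1/\epsilon)\mathbb E|S'|^2. \tag{4}$$

Let $T=(\Lambda+\nu+\tau gg^*)^{-1}$ and $\bar T=\mathbb ET$. The derivative of $\ell$ in direction $\Delta$ is $\bar T^{-1}\mathbb E[(T-\bar T)\Delta(T-\bar T)]\bar T^{-1}$, so $\ell$ is nondecreasing in $\Lambda$. It is also nondecreasing in $\tau$ and $\nu$, and Jensen's inequality gives $\nu\preceq\ell\preceq\nu+\tau$. For scalar $\lambda>0$, the rank-one inversion formula gives

$$\ell(\lambda)\ge\frac\lambda K\,\mathbb E\frac{\tau|g|^2}{\lambda+\tau|g|^2}\ge c_1\min(\lambda,\tau), \tag{5}$$

where $c_1\in(0,1]$ depends only on $K$. With $V=(\Lambda+\nu)^{-1}$,

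$$2\partial_\tau\psi=\int\mathbb E\frac{g^*Vg}{1+\tau g^*Vg}\,d\omega,\qquad 2\partial_\nu\psi=\langle(\Lambda+\ell(\Lambda))^{-1}\rangle=\mathbb E\Big\langle V-\frac{\tau Vgg^*V}{1+\tau g^*Vg}\Big\rangle. \tag{6}$$

Along monotone segments, the gradients of $\mathcal F$ are

$$2\nabla_\Gamma\mathcal F=(f(\Gamma)+\Gamma)^{-1}-(\Lambda+\Gamma)^{-1},\qquad 2\nabla_\Lambda\mathcal F=(\Lambda+\ell(\Lambda))^{-1}-(\Lambda+\Gamma)^{-1}. \tag{7}$$

Call a pair a *subsolution* if $\Gamma\preceq\ell(\Lambda)$ and $\Lambda\preceq f(\Gamma)$, and a *supersolution* if both inequalities are reversed.

**Lemma 2.** Every subsolution lies below, and every supersolution lies above, a fixed point with no larger potential. This also holds when $\nu$ is a spectrum.

*Proof.* At a subsolution, raising $\Gamma$ to $\ell(\Lambda)$, or $\Lambda$ to $f(\Gamma)$, gives another subsolution. By (7), neither move increases $\mathcal F$.

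Subsolutions are uniformly bounded, and any chain of them has a cofinal sequence, chosen by the value of $\langle\Gamma+\Lambda\rangle$. The limit of this sequence is a subsolution by monotonicity of $f$ and $\ell$, and $\mathcal F$ converges along it. Zorn's lemma gives a maximal element among the subsolutions above the given one with no larger potential. Neither move changes it, so it is a fixed point. Supersolutions are treated in the same way. ∎

Fixed points exist, since $(0,f(0))$ is a subsolution. A fixed point becomes a subsolution when $\tau$ or $\nu$ is raised, and a supersolution when one of them is lowered. Suppose its *excess* $\mathcal F-\Phi_\kappa(\tau,\nu)$ is at most $\delta$, and that $(\tau',\nu')$ differs from $(\tau,\nu)$ in one coordinate. Lemma 2 and concavity of $\psi$ give

$$\Phi_\kappa(\tau',\nu')\le\Phi_\kappa(\tau,\nu)+\delta+(\tau'-\tau)\partial_\tau\psi(\Lambda)+(\nu'-\nu)\partial_\nu\psi(\Lambda). \tag{8}$$

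Both slopes lie in $[0,K\beta/2]$. Thus $\Phi_\kappa$ is nondecreasing, concave, and Lipschitz in each variable. At $\tau=0$ the only fixed point is $(\nu,f(\nu))$, so

$$\Phi_\kappa(0,\nu)=\mathcal I(\nu),\qquad\Phi_\kappa(\tau,\nu)\le\mathcal I(\nu)+\tau K/(2\nu). \tag{9}$$

### B. Resolvents of the CAKE Matrix

For matrices with $K\times K$ blocks indexed by $P$, put

$$\|T\|_2^2=|P|^{-1}\mathbb E|T|^2,\qquad\|T\|_*^2=|P|^{-1}\mathbb E\sum_p\max_q|T_{pq}|^2\le\|T\|_2^2.$$

Norms of symbols refer to the uniform probability measure. The map $\operatorname{Op}$ is linear and preserves positivity and the identity. It satisfies

$$\|\operatorname{Op}(a)\|\le\|a\|_\infty,\qquad\|\operatorname{Op}(a)\|_2\le\|a\|_{L^2},\qquad\|\operatorname{Op}(a)\operatorname{Op}(a')-\operatorname{Op}(aa')\|_2\to0.$$

For simple symbols, the last difference vanishes outside $o(|P|)$ rows. The general case follows by bounded $L^2$ approximation. This is the usual locally Toeplitz calculus [21].

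Write $T\sim t$, and call $t$ the *local symbol* of $T$, if $\|T-\operatorname{Op}(t)\|_*\to0$. For bounded $T\sim t$, the same approximation gives $\operatorname{Op}(a)T\operatorname{Op}(a')\sim ata'$. Also, $|P|^{-1}\mathbb E\operatorname{tr}T$ tends to the mean of $\operatorname{tr}t$. These two facts show that $T\succeq0$ implies $t\succeq0$.

**Lemma 3.** Let $\tau>0$, and let $\kappa^{-1}\succeq\Lambda_0\succeq\dots\succeq\Lambda_J\succeq\beta^{-1}$ be spectra. Let $\Lambda$ equal $\Lambda_j$ on strip $j$, and put

$$Q=\tau A^\top A+\nu,\qquad R=(\operatorname{Op}(\Lambda)+Q)^{-1}.$$

There are a symbol $\mathcal R$ and spectra $\Gamma_j=\mathcal L_j(\Lambda_0,\dots,\Lambda_J)$, $0\le j\le J$, with the following properties.

(a) $R\sim\mathcal R$. For each Hermitian strip symbol $D$, the matrix $R\operatorname{Op}(D)R$ has a local symbol.

(b) Each $\mathcal L_j$ acts frequency by frequency and is continuous and nondecreasing. Moreover,

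$$\ell(\Lambda_0)\succeq\Gamma_0\succeq\dots\succeq\Gamma_J\succeq\ell(\Lambda_J),\qquad\Gamma_{j-1}-\Gamma_j\preceq\delta_J,$$

where $\delta_J\to0$ as $J\to\infty$, uniformly in the $\Lambda_j$.

(c) $\Lambda_j+\Gamma_j\preceq\mathcal R^{-1}\preceq\Lambda_j+\tau+\nu$ on strip $j$.

(d) $\psi(\Lambda_0)-\psi(\Lambda_J)=\frac12\sum_{j=1}^J\langle\log(\Lambda_{j-1}+\Gamma_{j-1})-\log(\Lambda_j+\Gamma_{j-1})\rangle$.

(e) $\limsup|P|^{-1}\mathbb E\operatorname{tr}R\le2\partial_\nu\psi(\Lambda_J)$, and $\limsup|P|^{-1}\mathbb E\operatorname{tr}ARA^\top\le2(1+1/L)^2\partial_\tau\psi(\Lambda_J)$.

*Proof.* **Step 1: words.** We count pairings as for random Toeplitz matrices [22]. Let $A$ act on the whole plane. A *word* is a product $T=D_0A^\top AD_1\cdots A^\top AD_k$, where the $D_i$ are deterministic, diagonal over cells, and of norm at most one. Write $T^\circ_{pq}=T_{pq}-1_{p=q}\mathbb ET_{pp}$.

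The block $T_{pq}$ is a sum of products of $2k$ mask entries, over $a_1,\dots,a_{2k}\in[w]^2$ satisfying

$$a_1-a_2+\dots-a_{2k}=q-p. \tag{10}$$

A product has mean zero unless its indices can be paired with equal values. Hence $|\mathbb ET_{pq}|\le C^{k+1}k!$.

In $\mathbb E|T^\circ_{pq}|^2$, each pairing of the $4k$ indices leaves $2k$ free indices. If $p\ne q$, constraint (10) is either impossible or determines one of them. If $p=q$, only pairings that link the two copies contribute, and (10) again determines one. Thus $\mathbb E|T^\circ_{pq}|^2\le C_kw^{-2}$. Moments of bounded-degree polynomials in independent signs or Gaussians are equivalent, by hypercontractivity [23]. Therefore

$$\mathbb E|T^\circ_{pq}|^4\le C_kw^{-4},\qquad T_{pq}=0\ \text{ if }\|p-q\|_\infty>kw. \tag{11}$$

In particular, $\|T^\circ\|_*\to0$.

Suppose that $D_i(p)=d_i(p/w)$ for step functions $d_i$, outside $o(w^2)$ exceptional sites. Up to $O(w^{-2})$, the mean $\mathbb ET_{pp}$ is the sum over pairings that match opposite signs in (10). Each pairing gives a Riemann sum. So $\mathbb ET_{pp}$ converges when $p$ is not exceptional and $p/w$ tends to a point $x$ off the jump lines. The limit is continuous at such $x$ and multilinear in the $d_i$.

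**Step 2: frozen frequency.** In Steps 2–4, $\Lambda$ is diagonal over cells, with deterministic Hermitian blocks bounded above and below. The matrix $R$ is the inverse of $\Lambda+Q$ on a domain $\Omega\subseteq\mathbb Z^2$. Write

$$R=G(I+Y)^{-1}G,\qquad G=(\Lambda+\nu)^{-1/2}1_\Omega,\qquad Y=\tau GA^\top AG.$$

Step 1 gives $\mathbb E\operatorname{tr}(e^{cY})_{pp}\le C$. The functions $t^ke^{-ct/2}$ span a dense subspace of $C_0[0,\infty)$. Choose a polynomial $\varphi$ with $|\varphi(t)-(1+t)^{-1}|\le\epsilon e^{ct/2}$ for $t\ge0$. Then

$$\mathbb E\sum_q|(R-G\varphi(Y)G)_{pq}|^2\le C\epsilon^2. \tag{12}$$

For step profiles, $\mathbb ER_{pp}$ therefore converges off the jump lines. By (11) and (12), for every $\epsilon>0$ and every set $U$ of $n$ consecutive columns,

$$\sum_{q\in U}\mathbb E|R^\circ_{pq}|^2\le\epsilon+C_\epsilon n/w, \tag{13}$$

uniformly in $p$ and $\Lambda$.

For constant $\Lambda$ on the plane, the Fourier transform diagonalizes $R$. At almost every frequency, the transform of $h$ converges in law to $g$. Hence $\mathbb ER_{pp}\to(\Lambda+\ell(\Lambda))^{-1}$ in that case.

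**Step 3: monotonicity and continuity.** Put $E_p=\mathbb ER_{pp}$. Schur complements and Jensen's inequality give $(\Lambda_p+\tau+\nu)^{-1}\preceq E_p\preceq\Lambda_p^{-1}$. The derivative of $E_p^{-1}-\Lambda_p$ in direction $\Delta$ is

$$E_p^{-1}\Big[\sum_q\mathbb E\,R^\circ_{pq}\Delta_q(R^\circ_{pq})^*\Big]E_p^{-1}. \tag{14}$$

So $E_p^{-1}-\Lambda_p$ is a nondecreasing Lipschitz function of the profile.

Fix $\omega$. Extend the strip profile $\Lambda_j(\omega)$ to the plane, using $\Lambda_0(\omega)$ for $p_1\le0$ and $\Lambda_J(\omega)$ for $p_1>Lw$. Let $\lambda(s)$ interpolate it linearly between the integers $s=p_1$. Let $E(s)$ be $\mathbb ER_{00}$ for the profile $q\mapsto\lambda(q_1+s)$, and put $\gamma_w(s)=E(s)^{-1}-\lambda(s)$. This function is nonincreasing.

For $s<s'$, the two profiles differ at $q$ by $\int1_{q_1+s\le r\le q_1+s'}(-\lambda'(r))\,dr$. The total variation of $\lambda$ is bounded, so (13) and (14) give

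$$0\preceq\gamma_w(s)-\gamma_w(s')\preceq C\epsilon+C_\epsilon(s'-s+1)/w. \tag{15}$$

With Step 2, this shows that $\gamma_w(wx)$ converges for every real $x$. Define $\Gamma_j(\omega)=\lim_w\gamma_w(wjL/J)$. Part (b) follows.

Define $\mathcal R(x,\omega)$ as the limit of $\mathbb ER_{pp}$ for the frozen strip profile on $\Omega=P$. The inverse of a compression is at most the compression of the inverse, which gives (c).

**Step 4: the shift identity.** Fix $w$. On the box $[n]^2$, take the profile $q\mapsto\lambda(q_1+s)$. Integrate the derivative of $n^{-2}\mathbb E\log\det(\Lambda+Q)$ over $s\in\mathbb R$. The result is the difference between its values at the constant profiles $\Lambda_J$ and $\Lambda_0$. That difference can also be computed along the segment of constant profiles joining them.

For fixed $w$, these operators are banded and bounded above and below. By the Neumann series, the diagonal blocks of the box resolvent approach those of the plane resolvent, uniformly, far from the boundary. Letting $n\to\infty$ and then $w\to\infty$ gives, for the frozen matrices,

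$$\int\operatorname{tr}[E(s)\lambda'(s)]\,ds\longrightarrow2\psi(\Lambda_J)-2\psi(\Lambda_0).$$

Now $\lambda'$ is supported on $J$ unit intervals. On the $j$th, $\lambda$ passes from $\Lambda_{j-1}$ to $\Lambda_j$, and $E=(\lambda+\Gamma_{j-1}+o(1))^{-1}$ by (15). Integrating over these intervals and over $\omega$ proves (d).

**Step 5: varying frequency.** By the resolvent identity, the matrix $R$ of the lemma is a Lipschitz function of $\Lambda$ from $L^2$ to $\|\cdot\|_2$. Likewise $\mathcal R$ is Lipschitz from $L^2$ to $L^2$. We may thus assume that $(\Lambda+\nu)^{-1/2}$ is simple. We may then replace $R$ by $G(I+Y)^{-1}G$, where now $G=\operatorname{Op}((\Lambda+\nu)^{-1/2})$.

This $G$ is a finite sum of cell-diagonal matrices times shifts. The coefficients agree with step functions outside $o(w^2)$ sites. Shifts commute with $A^\top A$ on the plane, so $Y^k$ is a sum of at most $C^k$ multiples of words times shifts, with multipliers at most $C^k$. The polynomial approximation in Step 2 therefore remains valid in $\|\cdot\|_2$.

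By Step 1, $G\varphi(Y)G$ has a local symbol. Each shift contributes its Fourier multiplier. By multilinearity, the value of this symbol at $\omega$ is exactly the limit for the profile frozen at $\omega$. Letting $\epsilon\to0$ proves $R\sim\mathcal R$.

This argument did not use the ordering of the $\Lambda_j$, so it applies to $\Lambda+sD$ for small $s$. The difference quotients of $R$ approach $-R\operatorname{Op}(D)R$ with operator norm error $O(s)$. Their local symbols are Cauchy in $L^\infty$, by positivity. This proves (a).

The first bound in (e) follows from (a)–(c) and (6). For the second, note that $\tau\operatorname{tr}ARA^\top=\operatorname{tr}[I-\operatorname{Op}(\Lambda+\nu)R]$. By (a), its normalized limit is the integral over $\omega$ of the frozen limits. In the frozen problem the trace equals $\operatorname{tr}[Y'(I+Y')^{-1}]$, where

$$Y'=\tau A1_P(\Lambda+\nu)^{-1}A^\top\preceq\tau A(\Lambda_J+\nu)^{-1}A^\top .$$

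The matrix $Y'$ is supported on the $m$ detectors, and the right side is a scalar convolution. Operator monotonicity of $t/(1+t)$ and (6) finish the proof. ∎

### C. State Evolution

We show that the noise in (3) stays locally Gaussian. The argument conditions on the masks and uses the randomness of the source. It rests on the principle that a Wiener chaos with small contractions is nearly Gaussian [24]. All covariances below are conditional on $h$.

For a tensor $u$ indexed by the underlying standard Gaussians, let $\mathsf H(u)$ be its multiple Wiener integral. Integrals of different orders are orthogonal. The product formula [23] states that $\mathsf H(u)\mathsf H(u')$ is the sum of the integrals of all contractions along partial matchings between the indices of $u$ and those of $u'$.

For a set $E$ of indices, let $u^E$ be the flattening of $u$ whose rows are indexed by $E$. It is *proper* if $E$ and its complement are both nonempty. Call a family $(u_p)_{p\in P}$ of fixed positive order *regular* if $\sum_pu_p^E(u_p^E)^\top$ is bounded for every nonempty $E$.

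**Lemma 4.** (a) Suppose $u,u'$ are regular and $T$ is a bounded scalar matrix. Then $\sum_qT_{pq}u_q$ and $u_p\otimes u'_p$ are regular. Every proper flattening of $\sum_qt_q\,u_q\otimes u'_q$ has operator norm at most $C\max_q|t_q|$.

(b) Let $u_1,\dots,u_r$ have bounded norms and positive orders, and let all their proper flattenings have norm at most $\delta$. Put $Z_i=\mathsf H(u_i)$. Define Wick products by

$${:}Z_1\cdots Z_r{:}\ =Z_1\,{:}Z_2\cdots Z_r{:}-\sum_{j\ge2}\mathbb E[Z_1Z_j]\,{:}\textstyle\prod_{i\ne1,j}Z_i{:}\,.$$

Then ${:}Z_1\cdots Z_r{:}$ is within $C\delta$ of $\mathsf H(u_1\otimes\dots\otimes u_r)$ in $L^2$. Each mixed moment of the $Z_i$ is therefore within $O(\delta)$ of the Gaussian moment with the same covariances.

*Proof.* (a) For every vector $\alpha$,

$$\sum_p\Big|\sum_qT_{pq}(u_q^E)^\top\alpha\Big|^2\le\|T\|^2\sum_q|(u_q^E)^\top\alpha|^2 ,$$

which proves the first claim. A flattening of $u_p\otimes u'_p$ has the form $U_p\otimes U'_p$. If its row set meets the indices of $u$, then $\sum_pU_pU_p^\top\otimes U'_pU_p'^\top\preceq C\sum_pU_pU_p^\top\otimes I$. The other case is symmetric.

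For a proper flattening we may assume, after exchanging the factors, that the rows meet the indices of $u$ and the columns meet those of $u'$. By Cauchy–Schwarz,

$$\Big\|\sum_qt_q(U_q\otimes I)(I\otimes U'_q)\Big\|\le\max_q|t_q|\,\Big\|\sum_qU_qU_q^\top\Big\|^{1/2}\Big\|\sum_qU_q'^\top U'_q\Big\|^{1/2}.$$

(b) Expand $\mathsf H(u_1)\mathsf H(u_2\otimes\dots\otimes u_r)$ by the product formula. The empty matching gives the full tensor product. Matchings that pair all of $u_1$ with all of a single $u_j$ give the covariance terms in the recursion. Every other matching contracts $u_1$ with some $u_j$ along a proper flattening of one of them, and so has norm $O(\delta)$. Induction and hypercontractivity prove the first claim. For the moments, expand monomials in Wick products. ∎

For sequences of random fields on $P$, use the seminorm $\|v\|^2=\limsup_w|P|^{-1}\mathbb E|v|^2$, and identify fields at distance zero. This space is complete by a diagonal argument. A field is *computable* if it is a limit of outputs of fast decoders. We distinguish two further classes.

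- An *elementary noise* with symbol $\Gamma$ is a field $z$ whose coordinates are finite sums of terms $\mathsf H(u_p)$ with $u$ regular. At a uniformly random site, the proper flattenings must tend to zero in probability. We also require $\operatorname{Cov}(z)\sim\Gamma$ and $\|\operatorname{Cov}(z,\xi)\|_*\to0$. A *noise* with symbol $\Gamma$ is a limit of such fields.

- An *elementary residual* with strip symbol $V$ is a field
$$v_p=(T\xi)_p+\sum_{i=1}^nc_{i,p}\,\mathsf H(u_{i,p}\otimes u'_{i,p})$$
with $\|\operatorname{Cov}(v)-\operatorname{Op}(V)\|_2\to0$. Here $T$ is bounded with fixed bandwidth, the vectors $c_{i,p}$ are bounded, and the families are regular. A *residual* with symbol $\Lambda$ is a limit of such fields whose symbols tend to $\Lambda$ in $L^1$.

**Lemma 5 (Denoising Step).** Let $z$ be a noise with strip symbol $\Gamma$, and suppose $b=\operatorname{Op}(\Gamma)X+z$ is computable. Put $\Lambda=f(\Gamma)$ on each strip. Then $\operatorname{Op}(\Lambda)X+v$ is computable for some residual $v$ with symbol $\Lambda$.

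*Proof.* Consider the model $(j,\xi,Z)$ in which $j$ is uniform in $[J]$ and $Z$ is stationary Gaussian with spectrum $\Gamma_j$, independent of $\xi$. For a function $F$ of $j$ and a finite window of $(\xi,Z)$, let $F[z]_p$ be its value on the strip of $p$ and the window of $(\xi,z)$ at $p$.

First let $z'$ be an elementary noise with symbol $\Gamma$. Outside a set of sites of expected size $o(|P|)$, the smallness conditions in its definition hold uniformly over the window, and the window lies in a single tile contained in a single strip. Call these sites *good*. At good sites, Lemma 4(b) shows that all moments of the window converge to those of the model. At the other sites they are bounded. Hence $\|F[z']\|=\|F\|_{L^2}$ for continuous $F$ of polynomial growth.

For Lipschitz $F$ this identity passes to the limit $z$. So $F\mapsto F[z]$ extends to an isometry on $L^2$ of the model. It sends $X_0$ to $X$ and $Z_0$ to $z$. Since $X$ has bounded spectrum, approximation by finite filters shows that it sends $(\Gamma X)_0$ and $(\Lambda X)_0$ to $\operatorname{Op}(\Gamma)X$ and $\operatorname{Op}(\Lambda)X$.

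The variable $a_0$ of Lemma 1(b) is an $L^2$ limit of finite-window Lipschitz functions of $\Gamma X+Z$. Their images are the same functions applied to $b$, so the image of $a_0$ is computable. It remains to show that $F[z]$ is a residual, for $F=(a-\Lambda X)_0$.

Choose a polynomial $F'$ and a Lipschitz function $F''$, both on finite windows and within $\epsilon$ of $F$. In the Wick expansion of $F'$, delete the constant term and the terms linear in $Z$. By Lemma 1(b), this does not increase its distance to $F$. For elementary $z'$ close enough to $z$, comparison through $F''$ gives $\|F[z]-F'[z']\|\le4\epsilon$.

Let $V$ be the spectrum, on each strip, of the model field generated by $F'$. Then $\|V-\Lambda\|_{L^1}=O(\epsilon)$. Also $V$ is bounded, because Wick terms of degree at least two have summable covariances.

Replace each such Wick term of $F'[z']$ by the corresponding integrals of tensor products. By Lemma 4, this gives a field $v$ of the required form at distance zero from $F'[z']$. The inner product of $u_p\otimes u'_p$ with any permutation of $\sum_qt_q\tilde u_q\otimes\tilde u'_q$ is a proper flattening evaluated on two bounded vectors. By Lemma 4(a), the rows of $\operatorname{Cov}(v)$ therefore have bounded $\ell_1$ norm.

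For good $p,q$, apply Lemma 4(b) to both windows. This gives $\operatorname{Cov}(v)_{pq}=\operatorname{Op}(V)_{pq}+o(1)$, uniformly. The rows of $\operatorname{Op}(V)$ have uniformly small $\ell_2$ tails. So each good row of the difference, restricted to good columns, has $\ell_2$ norm $o(1)$. The remaining rows and columns have bounded $\ell_2$ norm. Thus $\|\operatorname{Cov}(v)-\operatorname{Op}(V)\|_2\to0$. ∎

**Lemma 6 (Least Squares Step).** In the setting of Lemma 3, let $v$ be a residual with symbol $\Lambda$, and suppose $a=\operatorname{Op}(\Lambda)X+v$ is computable. Write the sufficient statistic $\tau A^\top y+\sqrt\nu(\sqrt\nu X+W'')$ as $QX+n$. Then $\bar X=R(a+QX+n)$ is computable, and for $H\in\{I,A\}$,

$$\mathbb E|H(\bar X-X)|^2=\mathbb E\operatorname{tr}HRH^\top+o(|P|). \tag{16}$$

Moreover, let $\Gamma$ equal $\Gamma_j$ on strip $j$. Then $\operatorname{Op}(\Gamma)X+z$ is computable for some noise $z$ with symbol $\Gamma$.

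*Proof.* We have $\bar X-X=R(v+n)$ and $\operatorname{Cov}(n)=Q$. Elementary residuals are uncorrelated with $n$, and $HR$ and $HRQ^{1/2}$ are bounded. Approximating $v$ by elementary residuals and using $R(\operatorname{Op}(\Lambda)+Q)R=R$ proves (16).

Put

$$S=\mathcal R^{-1},\quad\Gamma'=S-\Lambda,\quad H_1=\Gamma\Gamma'^{-1},\quad H_2=(\Gamma-\Gamma\Gamma'^{-1}\Gamma)^{1/2}.$$

These are symbols, because $\Gamma'\succeq\Gamma\succeq c$ by Lemma 3 and (5). Define $b$ by the last line of (3). All the fields involved are limits of fields with bounded covariance. Replacing the symbols by bounded simple $L^2$ approximations therefore changes $\bar X$ and $b$ arbitrarily little, and both are computable.

Let $\Psi=\operatorname{Op}(S)R-I$, so that $\Psi\sim0$. Then $b=\operatorname{Op}(\Gamma)X+z$, with

$$z=\operatorname{Op}(H_1)\big(\Psi v+\operatorname{Op}(S)Rn\big)+\operatorname{Op}(H_2)W^t .$$

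Suppressing $\operatorname{Op}$, we have

$$\Psi\Lambda\Psi^\top+SRQRS=SRS-SR\Lambda-\Lambda RS+\Lambda\ \sim\ \Gamma'.$$

Obtain $z'$ from $z$ by replacing $v$ with an elementary residual $v'$ with symbol $V$, and adding $\epsilon$ times a fresh white noise. By Lemma 3(a), $\operatorname{Cov}(z')$ has a local symbol $\Sigma\succeq\epsilon^2$. Splitting $V-\Lambda$ into positive and negative parts and taking traces gives

$$\|\Sigma-\Gamma\|_{L^1}\le C\|V-\Lambda\|_{L^1}+C\epsilon^2 .$$

The field $z''=\operatorname{Op}(\Gamma^{1/2}\Sigma^{-1/2})z'$ satisfies $\operatorname{Cov}(z'')\sim\Gamma$. By the Powers–Størmer inequality,

$$\|z''-z'\|^2=\|\Gamma^{1/2}-\Sigma^{1/2}\|_{L^2}^2\le C\|\Sigma-\Gamma\|_{L^1}.$$

So $z''$ can be made arbitrarily close to $z$.

Finally, $z''=\Psi'v'+\Xi\zeta$, where $\Psi'$ and $\Xi$ are bounded, $\Psi'\sim0$, and $\zeta$ is standard Gaussian and independent of $\xi$. Lemma 4(a) gives regularity and vanishing proper flattenings. Also $\operatorname{Cov}(z'',\xi)=\Psi'T$ tends to zero in $\|\cdot\|_*$, since $T$ is banded. Hence $z''$ is an elementary noise. ∎

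### D. Proof of Bayes Optimality

*Proof of Proposition 1.* We adapt the potential argument of [25]. Set $\Lambda_0^t=\Lambda_*$. For $j\in[J]$, set

$$\Gamma_j^0=0,\qquad\Lambda_j^t=f(\Gamma_j^t),\qquad\Gamma_j^{t+1}=\mathcal L_j(\Lambda_0^t,\dots,\Lambda_J^t).$$

By induction, these spectra increase in $t$, decrease in $j$, and lie below $(\Gamma_*,\Lambda_*)$. By Lemmas 1(a) and 3(b), their limits satisfy $\Lambda_j=f(\Gamma_j)$ and $\Gamma_j=\mathcal L_j(\Lambda_0,\dots,\Lambda_J)$. Define $\Gamma_0$ by the latter formula.

By (7), $\mathcal F(\Gamma_0,\Lambda_0)\le\mathcal F(\Gamma_*,\Lambda_*)$. Lemma 3(d) says that $\sum_j[\mathcal F(\Gamma_{j-1},\Lambda_{j-1})-\mathcal F(\Gamma_{j-1},\Lambda_j)]=0$. Consequently,

$$\begin{aligned}\mathcal F(\Gamma_0,\Lambda_0)-\mathcal F(\Gamma_J,\Lambda_J)&=\sum_j[\mathcal F(\Gamma_{j-1},\Lambda_j)-\mathcal F(\Gamma_j,\Lambda_j)]\\&\ge-\tfrac12\sum_j\big\langle(\Gamma_{j-1}-\Gamma_j)(M(\Gamma_j)-M(\Gamma_{j-1}))\big\rangle\ \ge\ -\tfrac12K\beta\,\delta_J .\end{aligned}$$

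The first inequality uses (7) and $(\Lambda_j+\Gamma_j)^{-1}=M(\Gamma_j)$. The second uses Lemma 3(b) and telescoping. Choose $J$ with $K\beta\delta_J\le2\delta$. The pair $(\Gamma_J,\Lambda_J)$ is a supersolution, and Lemma 2 gives the required fixed point below it.

Starting from $z=0$, Lemmas 5 and 6 apply alternately for any finite number $t$ of steps. By (16) and Lemma 3(e), the two errors obey the stated bounds with $\Lambda_J^t$ in place of $\Lambda$. To estimate $AX$, use $AR(a'+QX+n)$, where $a'$ is a decoder output close to $a^t$; this suffices because $AR$ is bounded. The quantities in (6) are continuous and nonincreasing in $\Lambda$, and $\Lambda_J^t\uparrow\Lambda_J\succeq\Lambda$. Taking $t$ large finishes the proof. ∎

*Proof of Theorem 1.* As in [9], we integrate algorithmic bounds by the I-MMSE relation. We do so in both parameters.

(a) Let $i_\kappa(\tau,\nu)$ be the mutual information per cell, given $h$, between the smoothed source and the two observations. Its partial derivatives are half the least errors per cell for $AX$ and for $X$. They are bounded by $K\beta/2$. Apply Proposition 1 to nearly minimal fixed points, and use (8). For positive parameters this gives

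$$\limsup_w\partial_\tau i_\kappa\le(1+1/L)^2\partial_\tau^-\Phi_\kappa,\qquad\limsup_w\partial_\nu i_\kappa\le\partial_\nu^-\Phi_\kappa .$$

The first bound also holds at $\nu=0$. Since $i_\kappa(0,\nu)\to\mathcal I(\nu)$, integrating it gives $\limsup_wi_\kappa\le(1+1/L)^2\Phi_\kappa$.

Next integrate the second bound from $\nu$ to $\nu'$, and use $i_\kappa(\tau,\nu')\ge i_\kappa(0,\nu')$:

$$\liminf_wi_\kappa(\tau,\nu)\ge\mathcal I(\nu')-\Phi_\kappa(\tau,\nu')+\Phi_\kappa(\tau,\nu).$$

By (9), the right side tends to $\Phi_\kappa(\tau,\nu)$ as $\nu'\to\infty$.

The information $i$ of the unsmoothed source satisfies $0\le i_\kappa-i\le\kappa K(\tau+\nu)/2$. Letting $L\to\infty$ shows that $\Phi_\kappa$ converges to a limit $\Phi$, with $|\Phi_\kappa-\Phi|\le\kappa K(\tau+\nu)/2$. Hence, for every $L$,

$$\Phi\le\liminf_wi\le\limsup_wi\le(1+1/L)^2\Phi. \tag{17}$$

(b) Concavity of $i$ in $\nu$ gives $\mathrm{MMSE}\ge2[i(\tau,\nu)-i(\tau,0)]/\nu$. The lower bound follows from (17) on letting $w\to\infty$, $L\to\infty$, and $\nu\downarrow0$ in turn.

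For achievability, take $\kappa=\nu^2$ and let $\nu\downarrow0$. Write $\Phi'=\partial_\tau\Phi(\tau,0)$. Choose a fixed point $(\Gamma_\nu,\Lambda_\nu)$ at $(\tau,\nu)$ with excess at most $\nu^2$. Using (8) once with $\nu'=0$ and once with $\tau'=\tau+\sqrt\nu$ gives

$$2\partial_\nu\psi(\Lambda_\nu)\le\mathcal E+o(1),\qquad\partial_\tau\psi(\Lambda_\nu)\ge\Phi'-o(1), \tag{18}$$

where $\psi$ is taken at $(\tau,\nu)$.

At $(\tau,0)$ this pair is a supersolution with potential at most $\Phi_\kappa(\tau,0)+O(\nu)$. Lemma 2 and Proposition 1 give a fixed point $(\Gamma,\Lambda)$ below it with excess $O(\nu)$. They also give a fast decoder with limiting error at most $2\partial_\nu\psi(\Lambda)+\nu$, where $\psi$ is now taken at $(\tau,0)$. By (8) with $\tau'=\tau-\sqrt\nu$, we have $\partial_\tau\psi(\Lambda)\le\Phi'+o(1)$.

Put $V=\Lambda^{-1}$ and $V_\nu=(\Lambda_\nu+\nu)^{-1}$, so that $0\preceq V_\nu\preceq V\preceq\beta$. By (6) and the two bounds on $\partial_\tau\psi$,

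$$o(1)\ge\int\mathbb E\frac{g^*(V-V_\nu)g}{(1+\tau\beta|g|^2)^2}\,d\omega=c\,\langle V-V_\nu\rangle .$$

The last expression in (6) is Lipschitz in $V$ on $0\preceq V\preceq\beta$. Neither its Lipschitz constant nor $c$ depends on $\kappa$. By (18), the decoder's limiting error is at most $\mathcal E+o(1)$. Passing from the smoothed source to the original adds at most $\sqrt{\kappa K}$ to the root mean squared error. ∎

### E. Proof of the Dimension Threshold

The next lemma says that, once the other frequencies are known, a band $U$ carries at most the fraction $|U|$ of the information dimension.

**Lemma 7.** For every $\delta>0$ there is $\gamma_0$ such that, whenever $\gamma_0\le\gamma\le1/\kappa$ and $U=-U\subseteq\mathbb T^2$ is measurable,

$$\mathcal I(\gamma)-\mathcal I(\gamma1_{U^c})\le\tfrac12(|U|\dim X+\delta)\log\gamma .$$

*Proof.* We follow the duality argument of [18], with constants uniform in $U$. Assume $\delta<1$. Choose $r$ such that, for large $\gamma\le1/\kappa$,

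$$\mathsf I(\sqrt\gamma X_{[r]^2})\le\tfrac12r^2(\dim X+\delta)\log\gamma. \tag{19}$$

This is possible because smoothing adds at most $Kr^2/2$. Put $\eta=\delta/r$ and $k=\lceil\eta^{-2}\delta^{-3}\rceil$.

For independent uniform $\omega,\alpha\in\mathbb T^2$, the points $\omega+j\alpha$ are pairwise independent. So some $\alpha\in[0,\eta]^2$ satisfies

$$\int\Big(\frac1k\sum_{j=0}^{k-1}1_U(\omega+j\alpha)-|U|\Big)^2d\omega\le\delta^3 .$$

Remove from $U$ the points where this average exceeds $|U|+\delta$, together with their negatives. The remaining set $U'$ has $|U\setminus U'|\le2\delta$. For each $\omega$, the set $\{j:\omega+j\alpha\in U'\}$ has at most $l=\lfloor k(|U|+\delta)\rfloor$ elements among any $k$ consecutive integers.

Let $\Theta$ be a closed arc of length $\min(1,(l+1)/k)$. The Beurling–Kahane theorem [26] states that, for a set of integers with upper uniform density less than $|\Theta|$, there is $c>0$ such that

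$$\int_\Theta\Big|\sum_jc_je^{2\pi ij\theta}\Big|^2d\theta\ge c\sum_j|c_j|^2 \tag{20}$$

for coefficients supported on that set. If $\Theta$ is the whole circle, (20) is Parseval's identity. Otherwise, apply the theorem to one set made of widely separated copies of all finite sets that obey our counting bound. This shows that $c$ can be chosen to depend only on $k$.

Let $\phi\in\ell_2(\mathbb Z^2)$ have Fourier transform supported in $U'$. Use (20) with $c_j=\widehat\phi(\omega+j\alpha)$ for $j\in[n]$, integrate over $\omega$, and divide by $n$. With $F_n$ the Fejér kernel, we obtain

$$\sum_p|\phi_p|^2\int_\Theta F_n(\theta-\alpha\cdot p)\,d\theta\ge c|\phi|^2 .$$

Letting $n\to\infty$ gives $|1_{\mathcal Q}\phi|^2\ge c|\phi|^2$, where $\mathcal Q=\{p:\alpha\cdot p\in\Theta\}$. If $\Pi$ is the projection onto the frequencies outside $U'$, it follows that $\Pi+1_{\mathcal Q}\succeq c'$, with $c'\in(0,1]$ depending only on $k$. For $X'=1_{[n]^2}X$, therefore,

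$$\mathsf I(\sqrt{c'\gamma}X')\le\mathsf I(\sqrt\gamma\,\Pi X')+\mathsf I(\sqrt\gamma\,1_{\mathcal Q}X').$$

The fields $\Pi X'$ and $1_{[n]^2}\Pi X$ differ in mean energy by $o(n^2)$. By (4), the first term on the right is $n^2\mathcal I(\gamma1_{U'^c})+o(n^2)$.

For the second term, position $\Theta$ uniformly at random. An $r\times r$ block meets $\mathcal Q$ with probability at most $|\Theta|+2r\eta\le|U|+4\delta$. Subadditivity and (19) give

$$\mathcal I(c'\gamma)\le\mathcal I(\gamma1_{U'^c})+\tfrac12(|U|+4\delta)(\dim X+\delta)\log\gamma .$$

Finally, use (2) and $M(\Gamma)\preceq(\beta^{-1}+\Gamma)^{-1}$. Replacing $c'\gamma$ by $\gamma$ costs at most $\frac K2\log(1/c')$, and replacing $U'$ by $U$ costs at most $K\delta\log(1+\beta\gamma)$. Rescaling $\delta$ proves the lemma. ∎

*Proof of Theorem 2.* Let $\tau$ be large, and take $\nu=0$ and $\kappa=1/\tau$. Proposition 1 gives a fixed point $(\Gamma,\Lambda)$ with excess at most one. By (6), it also gives a fast decoder with limiting error at most $\langle V\rangle+1/\tau$, where $V=\Lambda^{-1}$. We show that $\langle V\rangle\to0$ as $\tau\to\infty$, uniformly over such fixed points. In this proof $C$ depends only on $K$.

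Put $\gamma(\omega)=c_1\min(\tau,1/\|V(\omega)\|)$. By (5), $\gamma\preceq\Gamma$. By (7), lowering $\Gamma$ to $\gamma$ does not increase $\mathcal F$. Hence

$$\begin{aligned}\Phi_\kappa(\tau,0)+1&\ge\mathcal I(\gamma)+\tfrac12\int\mathbb E\log(1+\tau g^*Vg)\,d\omega-\tfrac12\langle\log(I+\gamma V)\rangle\\&\ge\mathcal I(\gamma)+\tfrac12\int\log(\tau/\gamma)\,d\omega-C .\end{aligned} \tag{21}$$

For $e^s\le\tau$, put $\gamma'=\max(\gamma,e^s)$. The pair $(\gamma',f(\gamma'))$ is a subsolution when $\nu=\gamma'$. Apply Lemma 2 to it, and then again after lowering $\nu$ to zero. This gives

$$\Phi_\kappa(\tau,0)\le\mathcal I(\gamma')+\tfrac12\int\log(1+K\tau/\gamma')\,d\omega\le\mathcal I(\gamma')+\tfrac12\int\log(\tau/\gamma')\,d\omega+C. \tag{22}$$

Let $U=\{\gamma<e^s\}$ and $\mu(s)=|U|$. We have $\gamma\ge e^s1_{U^c}$ and $\gamma'\le\gamma+e^s1_U$. By (2) and monotonicity of $M$,

$$\mathcal I(\gamma')-\mathcal I(\gamma)\le\mathcal I(e^s)-\mathcal I(e^s1_{U^c}).$$

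Combine this with (21), (22), and Lemma 7. For each $\delta>0$ there is $s_0$ such that, for $s_0\le s\le\log\tau$,

$$\int(s-\log\gamma)_+\,d\omega\le s\,(\mu(s)\dim X+2\delta).$$

Put $\theta=(1-\dim X)/2$ and $\lambda=\dim X/(1-\theta)<1$. The left side is at least $(1-\theta)s\,\mu(\theta s)$, so

$$\mu(\theta s)\le\lambda\,\mu(s)+4\delta .$$

Fix $s_1\ge s_0$, and iterate along the values $s_1\theta^{-k}\le\log\tau$. This gives $\limsup_{\tau\to\infty}\mu(s_1)\le4\delta/(1-\lambda)$. Since $\delta$ and $s_1$ are arbitrary, $\gamma\to\infty$ in measure. As $\|V\|\le\min(\beta,1/\gamma)$, we conclude that $\langle V\rangle\to0$.

None of these bounds involves $L$. Fix $\tau_0$ so large that the decoder's error, including the effect of smoothing, is at most $\epsilon$. Put $\sigma_0=\tau_0^{-1/2}$. For $\sigma<\sigma_0$, the decoder first adds white noise of variance $\sigma_0^2-\sigma^2$. ∎
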